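# Limits of Linking Model Intervention to Causal Interpretation: Any $\log_2 m$ Features Can Be the Only Direct Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

A model intervention effect is the change in a prediction when one feature is switched and the others are held fixed. Cheng et al. relate these effects to the direct causes of the outcome, and note that unobserved variables can create false linkages. We determine how far any method can go in excluding them. For every probabilistic classifier on $m$ binary features and every choice of $\lceil\log_2 m\rceil$ features, there is a causal system in which the classifier is exactly right and only the chosen features are truly linked to the outcome. The exact condition for $k$ features to suffice is $m<2^k+k$. It follows from a spectral criterion, which gives the exact threshold for restricted classes of outcome mechanisms too. For large $k$ and under a positivity condition, knowing the entire data distribution moves the threshold by exactly one feature. A confounder with three values reproduces such data with $O(\log m)$ direct causes, whereas a binary confounder generically needs at least $m/2$ true linkages.

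## 1 Introduction

A domain expert who inspects a predictive model wants to know whether it relies on the causes of the outcome. A common probe is to switch one feature and record how the prediction moves.

Cheng et al. [1] call the average of this change the average model intervention effect (AMIE). They link non-zero AMIEs to direct causes of the outcome, and to activators and proxies of its unobserved direct causes. They also list three cases of false linkage, propose an independence test for two of them, and report that the third, due to inducing paths, is infrequent in random graphs.

An AMIE uses only a small part of the information in a model, so one may hope that a better method would remove the remaining false linkages. We therefore give the method everything: first the complete model, and then the exact data distribution as well.

The improvement available is small. For any model on 80 binary features, any seven features could be the only true linkages. Hence a list produced from the model needs at least 74 entries to be guaranteed to contain one true linkage. This remains so with unlimited data if each feature has conditional probability in $[0.4,0.6]$ given the others.

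The closest earlier work concerns instrumental variables. Their assumptions are testable for discrete treatments [2–6] and untestable for continuous ones [3, 7]. We locate the point at which testability disappears for discrete variables. Section 3.5 and Appendix C give a fuller comparison. Our contributions are as follows.

1. We give a spectral test of whether a model refutes a proposed set of causes. It implies a sharp counting law: some model refutes $N$ candidate mechanisms on $k$ features if and only if $2^{m-k}\ge N$.
2. We find the exact threshold when the data distribution is also known, and an exponential gap between confounders with two and three values.
3. We determine, to within one, how many true linkages a model can certify.

## 2 Preliminaries and problem definition

The features $\mathbf X=\{X_1,\dots,X_m\}$, $m\ge2$, and the outcome $Y$ are binary. A *model* is a function $f:\{0,1\}^m\to(0,1)$. We write $f(1\mid x)=f(x)$ and $f(0\mid x)=1-f(x)$. Feature distributions are denoted by $p$ and are strictly positive.

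**Definition 1 (Model intervention effects [1]).** Let $\mathrm{MIE}_i(x)$ be the value of $f$ at $x$ with $x_i$ set to 1, minus its value with $x_i$ set to 0. Let $\mathrm{AMIE}_i=\sum_xp(x)\,\mathrm{MIE}_i(x)$. We call $X_i$ *active* if $\mathrm{MIE}_i$ is not identically zero.

A *system* is a directed acyclic graph (DAG) on $\mathbf X$, $Y$ and finitely many unobserved variables, in which each variable is a function of its parents and its own independent noise. As in [1], $Y$ has no descendants.

A system *realises* $f$ if $P(Y=1\mid\mathbf X=x)=f(x)$ for all $x$. It realises $(f,p)$ if its feature distribution is also $p$. It is *faithful* if the conditional independences among $\mathbf X$ and $Y$ are exactly those given by d-separation. Faithfulness and realisation are the two assumptions of [1].

**Definition 2 (True and false linkages [1]).** A feature is a *true linkage* if it is one of the following:

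- a direct cause, meaning a parent of $Y$;
- an activator, meaning a parent of an unobserved parent of $Y$;
- a proxy, meaning a child of an unobserved parent of $Y$.

Any other feature with non-zero AMIE is a *false linkage*.

Fix $\mathbf D\subset\mathbf X$ of size $k$, where $1\le k<m$, and let $\mathbf Z=\mathbf X\setminus\mathbf D$. We write $x=(z,d)$ and call $z$ a *context*. There are $K=2^k$ values of $d$ and $L=2^{m-k}$ contexts. Our problem is to decide when $f$, or $(f,p)$, rules out that all true linkages lie in $\mathbf D$. Within a class of systems, such evidence *certifies* $c$ true linkages if every system realising it has at least $c$.

## 3 Limits of linking model interventions with causality

Proofs are given in Appendix B. Our constructions use DAGs with no d-separations among the observed variables, so the following lemma supplies their faithfulness.

**Lemma 1 (Generic feature distributions).** If all features are active, then for Lebesgue-almost every $p$ the distribution $p(x)f(y\mid x)$ has no conditional independences, and all $m$ AMIEs are non-zero.

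### 3.1 When there are no unobserved variables

Here $f$ depends only on the parents of $Y$, so every active feature is a direct cause. A model can therefore certify $m$ true linkages. Moreover, every pair $(f,p)$ is realised on a complete DAG without unobserved variables. Each system constructed below is thus observationally identical to one in which all active features are direct causes.

### 3.2 When the unobserved variables are direct causes

Call a system *direct* if all its unobserved variables are parents of $Y$. These are the unobserved variables classified in [1, Section 3.2]. Their number and ranges are unrestricted, as is the causal order of the features.

Let $T(d)$ be the value of $Y$ under $do(\mathbf D=d)$. The random function $T:\{0,1\}^k\to\{0,1\}$ is the response function of [8]. We call it the *mechanism*.

**Definition 3 (Causal hypothesis).** Let $\mathcal T$ be a set of $N\ge3$ functions $\{0,1\}^k\to\{0,1\}$, among which both values occur at every $d$. The hypothesis $H(\mathbf D,\mathcal T)$ states that the system is direct, its true linkages lie in $\mathbf D$, and $T\in\mathcal T$ almost surely. We write $H(\mathbf D)$ when $\mathcal T$ contains all functions.

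Let $\mathcal G_{\mathbf D}$ consist of a complete DAG on $\mathbf X$ with $\mathbf Z$ first, edges from $\mathbf D$ to $Y$, and one unobserved $U$ pointing to $Y$ and to all of $\mathbf D$. Its true linkages are exactly $\mathbf D$. For $X_j\in\mathbf Z$ and $X_i\in\mathbf D$, every set of conditioned features leaves one of the paths

$$X_j\to X_i\to Y,\qquad X_j\to X_i\leftarrow U\to Y$$

open. Hence no two observed variables can be d-separated by observed variables. The second path is an inducing path, which is Case 3 of [1, Theorem 3].

We say that $f$ *refutes* a hypothesis if no system satisfying it realises $f$, whether faithful or not. The hypothesis *explains* $f$ if, for all $p$ in a non-empty open set, some system on $\mathcal G_{\mathbf D}$ satisfies it and realises $(f,p)$. If all features are active, Lemma 1 then gives a faithful system with $m-k$ false linkages.

For each context $z$, define a matrix indexed by $\mathcal T$, with zero diagonal and

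$$A_z(t,t')=\max_{d:\ t(d)\ne t'(d)}\frac{f(t(d)\mid z,d)}{f(t'(d)\mid z,d)}\qquad(t\ne t').$$

For a map $\sigma$ from $\mathcal T$ to contexts, let $A_\sigma$ take its row $t$ from $A_{\sigma(t)}$. Writing $\operatorname{spr}$ for spectral radius, put

$$\rho(f)=\min_\sigma\operatorname{spr}(A_\sigma).$$

**Theorem 1 (A spectral test).** If $\rho(f)<1$, then $f$ refutes $H(\mathbf D,\mathcal T)$. If $\rho(f)>1$, then $H(\mathbf D,\mathcal T)$ explains $f$.

Whether a refuting model exists at all depends on $\mathcal T$ only through its size.

**Theorem 2 (The counting law).**

(a) If $2^{m-k}<N$, then $H(\mathbf D,\mathcal T)$ explains every model.

(b) For any $m$, it explains every model with values in $(1/N,\,1-1/N)$.

(c) If $2^{m-k}\ge N$ and $0<\varepsilon<1/N$, then some model with values in $\{\varepsilon,1-\varepsilon\}$ refutes it.

Table 1 applies parts (a) and (c) to four classes. The counts in its middle rows are due to Kleitman [9] and Zuev [10].

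*Table 1. How many features are needed to explain every model.*

| Mechanisms | $\log_2N$ | Least sufficient $k$ |
|---|---|---|
| All functions | $2^k$ | $k^*=\min\{k:2^k+k>m\}$ |
| Monotone functions | $(1+o(1))\binom{k}{\lfloor k/2\rfloor}$ | $\log_2m+\frac12\log_2\log_2m+O(1)$ |
| Linear threshold functions | $(1+o(1))k^2$ | $(1+o(1))\sqrt m$ |
| $\mathbb 1[\beta\cdot d+u>0]$, $u\in\mathbb R$, for a fixed generic $\beta$ | $\log_2(2^k+1)$ | $\lceil m/2\rceil$ |

Note that $k^*\le\lceil\log_2m\rceil$. Part (b) removes the dependence on $m$: any five features explain every model whose predictions lie in $[10^{-9},1-10^{-9}]$. Bounded interaction order has the same effect.

**Corollary 1 (Logistic regression and tree ensembles).** Let $f=\varphi\circ h$, where $\varphi$ is strictly increasing and $h$ is a polynomial of degree at most $s$. Then $H(\mathbf D)$ explains $f$ whenever $k\ge s$. If $k=s-1$ and $m\ge2^k+k$, a single decision tree of depth $s$ refutes $H(\mathbf D)$.

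Thus any one feature explains any logistic regression, and any $s$ features explain any forest of depth $s$.

The model in Theorem 2(c) depends on $\mathbf D$. One model can do nearly as well against all sets at once.

**Theorem 3 (What a model can certify).** Let $m\ge6$. Among direct systems, no model certifies more than $k^*$ true linkages, and some model certifies $k^*-1$.

### 3.3 When the data distribution is also known

So far the construction has chosen $p$. We now prescribe it. This fixes the value of every AMIE and the distribution of every statistic computed from the data.

Call $p$ *$\eta$-positive* if each feature has conditional probability in $[\eta,1-\eta]$ given any values of the others.

**Theorem 4 (The data move the threshold by one feature).** Let $0<\eta<1/2$, and let $k$ be large enough that

$$\bigl(k\log_2(1/\eta)+2\bigr)(1-\eta)^k\le\tfrac13. \tag{1}$$

(a) If $m\le2^k+k-2$, then every pair $(f,p)$ with $\eta$-positive $p$ is realised on $\mathcal G_{\mathbf D}$.

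(b) If $m\ge2^k+k-1$, then some such pair is realised by no system satisfying $H(\mathbf D)$.

The corresponding range for the model alone is $m\le2^k+k-1$. Condition (1) holds for $\eta=0.4$ and $k=7$, which covers up to 133 features.

The confounder in this construction has very many values. Three values are almost as powerful, and two are not.

**Theorem 5 (Three values against two).**

(a) Suppose that $\sum_dp(d\mid z)^2\le1/(13m)$ for every $z$. Then, for every $f$, the pair $(f,p)$ is realised on $\mathcal G_{\mathbf D}$ with $U$ uniform on three values.

(b) Let $m\ge3$ and fix any $p$. For almost every $f$, every system that realises $(f,p)$ and whose only unobserved variable is binary has at least $m/2$ true linkages.

For $\eta$-positive $p$, the sum in (a) is at most $(1-\eta)^k$, so $k\ge\eta^{-1}\ln(13m)$ suffices. For $p$ sufficiently close to uniform, $k=\lceil\log_2m\rceil+4$ suffices. By Theorem 2(c), this is within an additive constant of what arbitrary unobserved direct causes can achieve.

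### 3.4 When an unobserved variable is not a direct cause

The restriction to direct systems in Theorem 3 is necessary. The following construction adapts a device of Evans [11].

**Theorem 6 (One further unobserved variable).** For every $f$, there is a non-empty open set of $p$ for which $(f,p)$ is realised on the DAG

$$Y\leftarrow U\to X_1\leftarrow V,\qquad V\to X_j\leftarrow X_1\quad(j=2,\dots,m),$$

with $U$ and $V$ unobserved. If all features are active, the system can be chosen faithful, with all AMIEs non-zero.

In this DAG no feature is even an indirect cause of $Y$. The only true linkage is the arbitrarily chosen proxy $X_1$.

### 3.5 Summarising theoretical results and discussions

*Table 2. The largest number of true linkages that can be certified, for fixed $\eta<1/2$ and large $m$.*

| Unobserved variables allowed | Evidence | Number certified |
|---|---|---|
| None | Model | $m$ |
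| One, with two values | Model and data | At least $m/2$ |
| One, with three values | Model and $\eta$-positive data | $O(\log m)$ |
| Any direct causes | Model | $k^*-1$ or $k^*$ |
| Any direct causes | Model and $\eta$-positive data | Between $k^*-1$ and $k^*+1$ |
| Unrestricted | Model | 1 |

These bounds apply to every method that uses the stated evidence. In particular, the limits in Theorems 4(a) and 5(a) cannot be overcome by adding independence tests to the one in [1], or by replacing AMIEs with Shapley values. Stronger guarantees require further assumptions or real interventions.

The results concern guarantees, so they do not contradict the low frequency of inducing paths in the simulations of [1]. The restricted classes in Table 1 are treated for the model alone, and data may say more about them. Theorem 1 leaves the boundary case $\rho(f)=1$ undecided, and no other result depends on that case.

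## 4 Worked examples

**A logistic regression.** Let $\mathbf D=\{X_1\}$ and $\mathbf Z=\{X_2\}$. Let $U$ select the mechanisms $Y=0$, $Y=X_1$ and $Y=1$ with probabilities $9/55$, $37/55$ and $9/55$, independently of $X_2$. Units of the first kind take $X_1=1$. Units of the third kind take $X_1=0$. The remaining units take $X_1=X_2$ with probability $36/37$. Then $f$ is:

| | $X_1=0$ | $X_1=1$ |
|---|---|---|
| $X_2=0$ | $9/45=0.2$ | $1/10=0.1$ |
| $X_2=1$ | $9/10=0.9$ | $36/45=0.8$ |

This is a logistic regression with odds ratios $4/9$ and $36$. The feature $X_2$ has no direct effect, yet its AMIE is $0.7$. The feature $X_1$ has causal effect $37/55$, yet its AMIE is $-0.1$. Since $L=2<3=N$, the same three mechanisms can reproduce any other such table.

**A refuting model.** Let $m=3$. Let $X_1$ select one of $X_2,X_3$, and let the model predict the negation of the selected bit with confidence $1-\varepsilon$. For $\varepsilon<1/4$, the proof of Theorem 2(c) shows that this model refutes $H(\{X_1\})$. For $1/4<\varepsilon<1/2$, that hypothesis explains it.

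## 5 Conclusion

When the unobserved variables are direct causes, the power of model interventions to refute a causal hypothesis is determined by comparing the number of contexts with the number of mechanisms. With unrestricted mechanisms, any $\lceil\log_2m\rceil$ features can account for any model. Under a positivity condition, the full data distribution moves the threshold by one feature, and a three-valued confounder already attains the logarithmic order.

## Appendix A. Background

**Perron–Frobenius theory [12, Chapter 2].** Let $A$ be non-negative and irreducible. Every $A_\sigma$ is such a matrix, since its off-diagonal entries are positive.

- $A$ has a positive eigenvector with eigenvalue $\operatorname{spr}(A)$.
- If $v\ge0$, $v\ne0$ and $Av\ge\lambda v$, then $\operatorname{spr}(A)\ge\lambda$.
- If $v>0$, $Av\le\lambda v$ and $Av\ne\lambda v$, then $\operatorname{spr}(A)<\lambda$.
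- Every proper principal submatrix has spectral radius strictly below $\operatorname{spr}(A)$.

**Strassen's theorem, finite form [13].** Distributions $\alpha$ and $\beta$ on finite sets have a coupling supported on a given relation if and only if, for every set $J$, the elements related to some member of $J$ have $\beta$-mass at least $\alpha(J)$.

**Hoeffding's inequality [14].** If $R$ is a sum of independent variables with values in $[0,c_i]$, then $P(R\le\mathbb ER-a)\le\exp(-2a^2/\sum_ic_i^2)$ for $a>0$.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

It suffices to exclude independence of two single variables given a set of others. Each such statement, and each equation $\mathrm{AMIE}_i=0$, imposes polynomial equations on $p$. Its solutions form a null set provided that one point of the closed simplex violates it.

For $X_i$ and $X_j$, put mass $1/2$ on each of two inputs that differ exactly in these coordinates. Since $0<f<1$, both inputs remain possible after conditioning on any other variables, including $Y$. Thus $X_i$ and $X_j$ are conditionally dependent.

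For $X_i$ and $Y$, use two inputs that differ only in coordinate $i$ and have different values of $f$. The other features are constant, $X_i$ and $Y$ are dependent, and $\mathrm{AMIE}_i\ne0$. There are finitely many statements, so the lemma follows. ∎

### B.2 A normal form

**Lemma 2.** Consider a distribution $\mu$ on $\mathcal T$, positive distributions $q_z$ on $\{0,1\}^k$, and arrays $w_z\ge0$ such that, for all $z,t,d,y$,

$$\sum_{d'}w_z(t,d')=\mu(t),\qquad\sum_{t':\,t'(d)=y}w_z(t',d)=q_z(d)f(y\mid z,d). \tag{2}$$

(a) If a system satisfies $H(\mathbf D,\mathcal T)$ and realises $(f,p)$, then (2) holds with $w_z$ the law of $(T,\mathbf D)$ under $do(\mathbf Z=z)$, and

$$q_z(d)=\frac{p(z,d)}{\prod_{X_j\in\mathbf Z}p(x_j\mid\mathrm{pa}_j)}. \tag{3}$$

Here $\mathrm{pa}_j$ denotes the values that $(z,d)$ gives to the parents of $X_j$.

(b) Conversely, given (2) and any positive distribution $p(z)$, some system on $\mathcal G_{\mathbf D}$ satisfies $H(\mathbf D,\mathcal T)$ and realises $f$ with feature distribution $p(z)q_z(d)$.

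*Proof.* (a) All observed parents of $Y$ and of the unobserved variables lie in $\mathbf D$. Hence $T$ is a function of the noises of $Y$ and of the unobserved variables, and $Y=T(\mathbf D)$. No feature in $\mathbf Z$ has an unobserved parent, since it would then be a proxy.

Let $\mathbf D^z$ be the value of $\mathbf D$ under $do(\mathbf Z=z)$. Let $B$ be the event that the equation of each $X_j\in\mathbf Z$ returns $x_j$ when given the parent values $\mathrm{pa}_j$. Induction along a topological order gives

$$\{\mathbf Z=z,\ \mathbf D=d\}=B\cap\{\mathbf D^z=d\}.$$

The event $B$ depends only on the noises of $\mathbf Z$, so it is independent of $(T,\mathbf D^z)$. Its probability is the denominator of (3). Therefore

$$P(T=t,\ \mathbf Z=z,\ \mathbf D=d)=P(B)\,w_z(t,d).$$

Summing over $t$ with $t(d)=y$ gives the second equation of (2). The first holds with $\mu$ the law of $T$.

(b) Draw $U\sim\mu$ and $\mathbf Z\sim p(z)$ independently. Draw $\mathbf D$, one feature at a time, from $w_{\mathbf Z}(U,\cdot)/\mu(U)$. Set $Y=U(\mathbf D)$. By (2), the observed distribution is $p(z)q_z(d)f(y\mid z,d)$. ∎

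For fixed $z$, a solution $w_z$ of (2) is the same as a coupling of $\mu$ with $q_z(d)f(y\mid z,d)$ that is supported on the relation $y=t(d)$.

### B.3 Proof of Theorem 1

**Refutation.** Suppose that a system satisfies the hypothesis and realises $f$. By (2),

$$
\begin{aligned}
w_z(t,d)&\le q_z(d)f(t(d)\mid z,d)\\
&=\frac{f(t(d)\mid z,d)}{f(1-t(d)\mid z,d)}\sum_{t':\,t'(d)\ne t(d)}w_z(t',d)\\
&\le\sum_{t'}A_z(t,t')\,w_z(t',d).
\end{aligned}
$$

Summing over $d$ gives $\mu\le A_z\mu$ for every $z$. Thus $\mu\le A_\sigma\mu$ for every $\sigma$, and $\rho(f)\ge1$.

**Explanation.** Suppose that $\rho=\rho(f)>1$.

*Step 1: one distribution for all contexts.* Take a minimising $\sigma$, and let $\mu>0$ be its Perron eigenvector, normalised to sum to one. If $(A_z\mu)(t)<\rho\mu(t)$ for some $z$ and $t$, then replacing $\sigma(t)$ by $z$ strictly lowers the spectral radius. This contradicts minimality. Hence, in every coordinate,

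$$A_z\mu\ge\rho\mu>\mu\qquad\text{for all }z. \tag{4}$$

*Step 2: a positive solution of (2).* Fix $z$. Call an array $w$ *balanced* if

$$\sum_tw(t,d)\bigl(t(d)-f(z,d)\bigr)=0\qquad\text{for all }d.$$

This is the second equation of (2), with $q_z$ the vector of column sums. Let $C\subset\mathbb R^{\mathcal T}$ be the polyhedral cone of row sums of non-negative balanced arrays. Whenever $t(d)\ne t'(d)$, an array with two non-zero entries in column $d$ shows that

$$f(t(d)\mid z,d)\,e_t+f(t'(d)\mid z,d)\,e_{t'}\in C, \tag{5}$$

where $e_t$ is a coordinate vector.

Let $g\ne0$ satisfy $g\cdot v\ge0$ for all $v\in C$. If $g\ge0$, then $g\cdot\mu>0$. Otherwise rescale $g$ so that $g(t)=-1$ for some $t$. Then (5) gives $g(t')\ge A_z(t,t')$ for all $t'\ne t$. By (4),

$$g\cdot\mu\ge-\mu(t)+(A_z\mu)(t)>0.$$

By the separating hyperplane theorem, $\mu$ is an interior point of $C$.

Both values occur at every $d$, so the array

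$$w^\circ(t,d)=\frac{f(t(d)\mid z,d)}{|\{t':t'(d)=t(d)\}|}$$

is positive and balanced. Let $\mu^\circ$ be its vector of row sums. For small $\delta>0$, the vector $\mu-\delta\mu^\circ$ lies in $C$. Adding $\delta w^\circ$ to an array representing it gives a strictly positive balanced $w_z$ with row sums $\mu$.

*Step 3: openness.* Let $E$ be the linear space of balanced real arrays with zero row sums. We claim that their column sums fill the hyperplane of vectors with sum zero.

If not, some non-constant vector $c$ satisfies $\sum_{t,d}c(d)w(t,d)=0$ for all $w\in E$. This functional is then a combination of the equations defining $E$. Thus, for some $g$ and $\lambda$,

$$c(d)=g(t)+\lambda(d)\bigl(t(d)-f(z,d)\bigr)\qquad\text{for all }t,d.$$

For each $d$, therefore, $g(t)$ is a function of $t(d)$. If $g$ is non-constant, it takes exactly two values, and $g(t)$ determines $t(d)$ for every $d$. This forces $N\le2$, a contradiction. So $g$ is constant. Since both values occur at each $d$, we get $\lambda=0$. Then $c$ is constant, which is again a contradiction and proves the claim.

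Since $w_z>0$, we can perturb it within $E$ to obtain every distribution near $q_z$, while keeping $\mu$ fixed. This can be done separately for each $z$, and $p(z)$ is arbitrary. Lemma 2(b) now gives an open set of feature distributions. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

**Lemma 3.** If $\rho(f)\le1$, there are contexts $(z_t)_{t\in\mathcal T}$ such that

$$t(d)=1,\ t'(d)=0\quad\Longrightarrow\quad f(z_t,d)<f(z_{t'},d).$$

*Proof.* Put $z_t=\sigma(t)$ for a minimising $\sigma$. If the implication fails for $t,t',d$, then

$$A_\sigma(t,t')A_\sigma(t',t)\ge\frac{f(z_t,d)}{1-f(z_t,d)}\cdot\frac{1-f(z_{t'},d)}{f(z_{t'},d)}\ge1.$$

The principal submatrix on $\{t,t'\}$ then has spectral radius at least 1. It is proper because $N\ge3$, so $\rho(f)>1$, a contradiction. ∎

*Proof of Theorem 2.* (a) The contexts in Lemma 3 are distinct, because any two mechanisms differ at some $d$. Hence $L<N$ forces $\rho(f)>1$.

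(b) Every off-diagonal entry of every $A_\sigma$ exceeds $1/(N-1)$. All row sums therefore exceed 1, and $\rho(f)>1$.

(c) Choose distinct contexts $z_t$ and set

$$f(t(d)\mid z_t,d)=\varepsilon\qquad\text{for all }d. \tag{6}$$

Set $f=\varepsilon$ in the other contexts. For $\sigma(t)=z_t$, all off-diagonal entries equal $\varepsilon/(1-\varepsilon)$. Thus $\rho(f)\le(N-1)\varepsilon/(1-\varepsilon)<1$.

Theorem 1 completes all three parts. ∎

*Proof of Corollary 1.* Let $k\ge s$ and suppose that $\rho(f)\le1$. Apply Lemma 3 to $t(d)=d_1\oplus\dots\oplus d_k$ and $t'=1-t$. With $\chi(d)=(-1)^{t(d)}$, we obtain

$$\chi(d)\bigl(h(z_t,d)-h(z_{t'},d)\bigr)>0\qquad\text{for all }d.$$

Monomials with no factor from $\mathbf Z$ cancel in this difference, so its degree in $d$ is at most $s-1<k$. Every such polynomial is orthogonal to $\chi$, and summing over $d$ gives a contradiction. Hence $\rho(f)>1$.

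For the second statement, index $2^k$ features of $\mathbf Z$ by the values $d$, and take $\varepsilon<2^{-K}$. Let $f(z,d)$ be $\varepsilon$ if the feature indexed by $d$ equals 1, and $1-\varepsilon$ otherwise. This is a tree of depth $k+1=s$. A context that lists the values of $t$ satisfies (6), so $f$ refutes $H(\mathbf D)$. ∎

### B.5 Proof of Theorem 3

The upper bound is Theorem 2(a). For the lower bound, let $k=k^*-2\ge1$ and $K=2^k$. Minimality of $k^*$ gives $m\ge2K+k+1\ge K+2k+2$. Write $m=K+2k+2+j$ with $j\ge0$. Then

$$2^{m-k-K}=4K\cdot2^j\ge4K+j\ge m+K.$$

Fix $\varepsilon<2^{-K}$. Choose the values of $f$ independently and uniformly from $\{\varepsilon,1-\varepsilon\}$. For a given $\mathbf D$ of size $k$ and a given $t$, the probability that no context satisfies (6) is

$$(1-2^{-K})^{2^{m-k}}\le e^{-(m+K)}.$$

There are at most $2^{m+K}$ pairs $(\mathbf D,t)$, so some $f$ has a suitable context for every pair. As in Theorem 2(c), it refutes $H(\mathbf D)$ for every $\mathbf D$ of size $k$. Every direct system realising it therefore has at least $k+1=k^*-1$ true linkages. ∎

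### B.6 Proof of Theorem 4

(a) Here $L\le2^K/4$. For each $z$, choose a function $b_z$ with $f(b_z(d)\mid z,d)\le1/2$ for all $d$. Let $\mu$ be uniform on all functions other than the $b_z$. Each has mass at most $\frac43\,2^{-K}$. The chain rule and $\eta$-positivity give

$$\eta^k\le p(d\mid z)\le(1-\eta)^k.$$

Fix $z$. We check Strassen's condition for $\mu$ and $p(d\mid z)f(y\mid z,d)$. Let $J$ be a non-empty subset of the support of $\mu$. Let $S$ be the set of $d$ at which all members of $J$ agree, with common value $a(d)$. Then $\mu(J)\le\frac43\,2^{-|S|}$. The pairs $(d,y)$ related to $J$ have mass

$$R=\sum_{d\notin S}p(d\mid z)+\sum_{d\in S}p(d\mid z)f(a(d)\mid z,d).$$

Put $s_0=k\log_2(1/\eta)+2$. There are three cases.

- If $S$ is empty, then $R=1$.
- If $1\le|S|\le s_0$, then (1) gives $R\ge1-s_0(1-\eta)^k\ge2/3\ge\mu(J)$.
- If $|S|>s_0$, then $\mu(J)\le\eta^k/3$. Either some $d$ lies outside $S$, or $J=\{a\}$ with $a\ne b_z$. In the latter case, $f(a(d)\mid z,d)\ge1/2$ for some $d$. In both cases, $R\ge\eta^k/2$.

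Thus (2) has a solution with $q_z=p(\cdot\mid z)$, and Lemma 2(b) applies. No edge from $\mathbf D$ to $Y$ is vacuous, because only $2^{K/2}<\frac34\,2^K$ functions ignore a given feature.

(b) Here $L\ge2^{K-1}$. Make all features independent and uniform, except that one feature of $\mathbf D$ has mean $\eta$. Choose $d^+$ and $d^-$ with $p(d^+)>p(d^-)$. By (3), any realising system that satisfies $H(\mathbf D)$ has $q_z(d)=p(d)$.

Write $\mathbf 0$ and $\mathbf 1$ for the constant functions, and let

$$F=\{t:t(d^+)=0,\ t\ne\mathbf 0\}\cup\{\mathbf 1\}.$$

This set has $2^{K-1}$ members. Give each $t\in F$ its own context satisfying (6), and define $f$ arbitrarily elsewhere. Equation (2) implies

$$\mu(t')\le\sum_dp(d)f(t'(d)\mid z,d)\qquad\text{for all }t',z.$$

Taking $z=z_t$ gives $\mu(t)\le\varepsilon$ for each $t\in F$. The indicator of $d^-$ belongs to $F$ and differs from $\mathbf 0$ only at $d^-$. Its context gives $\mu(\mathbf 0)\le p(d^-)+\varepsilon$. Consequently,

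$$\mu\{t:t(d^+)=0\}\le p(d^-)+2^{K-1}\varepsilon.$$

On the other hand, (2) in the context $z_{\mathbf 1}$, with $d=d^+$ and $y=0$, gives

$$\mu\{t:t(d^+)=0\}\ge(1-\varepsilon)p(d^+).$$

These bounds are incompatible for small $\varepsilon$. ∎

### B.7 Proof of Theorem 5

(a) The assumption implies $K\ge13m$, since $\sum_dp(d\mid z)^2\ge1/K$. Independently for each $d$, draw $(t_1(d),t_2(d),t_3(d))$ uniformly from the six non-constant binary triples.

We want to couple a uniform $u\in\{1,2,3\}$ with $p(d\mid z)f(y\mid z,d)$ so that $y=t_u(d)$. Strassen's condition is that $R_{z,J}\ge|J|/3$ for all $J\subseteq\{1,2,3\}$, where

$$R_{z,J}=\sum_dp(d\mid z)\sum_yf(y\mid z,d)\,\mathbb 1[\,t_u(d)=y\text{ for some }u\in J\,].$$

For $|J|=3$, we have $R_{z,J}=1$. For $|J|=1$ its mean is $1/2$, and for $|J|=2$ its mean is $5/6$. Both means exceed $|J|/3$ by $1/6$. The summands are independent and lie in $[0,p(d\mid z)]$. By Hoeffding's inequality, each of these conditions fails with probability at most

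$$\exp\Bigl(-\frac1{18\sum_dp(d\mid z)^2}\Bigr)\le e^{-13m/18}<2^{-m}.$$

There are $6L$ such conditions, so the total failure probability is below $6/K<1/2$. The probability that some feature of $\mathbf D$ is ignored by all three functions is at most $k\,6^{-K/2}<1/2$.

Some choice of functions avoids both events. The construction of Lemma 2(b), with $U$ indexing the three functions, gives the required system.

(b) Almost every $f$ has all features active. If the unobserved variable $U$ is not a parent of $Y$, then all features are direct causes, as in Section 3.1. So consider a direct system with fewer than $m/2$ true linkages. Enclose them in a set $\mathbf D$ of size $k=\lfloor(m-1)/2\rfloor$. Then $L\ge2K$.

Let $g_u(d)$ be the probability that the equation for $Y$ returns 1 at $(u,d)$. Let $\pi(d)$ be the probability that the equation for $U$ returns 1 at the parent values in $d$. If $g_0(d)=g_1(d)$ for some $d$, then $f(z,d)$ is constant in $z$. This holds only for a null set of models, so assume otherwise.

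Write $P_z$ for probabilities under $do(\mathbf Z=z)$. Lemma 2(a) and the equations for $Y$ and $U$ give

$$q_z(d)f(z,d)=q_z(d)g_0(d)+P_z(U=1,\mathbf D=d)\bigl(g_1(d)-g_0(d)\bigr),$$

$$\sum_dP_z(U=1,\mathbf D=d)=\sum_dq_z(d)\pi(d).$$

Eliminating $P_z(U=1,\mathbf D=d)$ yields

$$\sum_dq_z(d)\bigl(\alpha(d)f(z,d)+\beta(d)\bigr)=0\qquad\text{for all }z, \tag{7}$$

where $\alpha=1/(g_1-g_0)\ne0$ and $\beta=-\alpha g_0-\pi$.

Define the $L\times K$ matrices $Q=(q_z(d))$ and $M=(q_z(d)f(z,d))$. By (3), $Q$ is determined by $p$, $\mathbf D$ and the DAG. Let $\Pi$ be the orthogonal projection whose kernel is the column space of $Q$. Its rank is at least $L-K\ge K$.

Equation (7) says that $\Pi M$ has rank below $K$. Since $\Pi$ has rank at least $K$, this is a proper algebraic condition on $M$. The map $f\mapsto M$ is linear and invertible, so $f$ lies in a null set. There are finitely many choices of $\mathbf D$ and the DAG, which completes the proof. ∎

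### B.8 Proof of Theorem 6

Let $P_y$ be the law of $\mathbf X$ given $Y=y$ under $p(x)f(y\mid x)$. Put

$$\delta(p)=P_0(X_1=1)+P_1(X_1=1)-1.$$

Take independent features, all uniform except $X_1$. As the mean of $X_1$ tends to 0 or 1, $\delta$ tends to $-1$ or $1$ respectively. It therefore vanishes at some positive $p$. Hence the open set on which $|\delta|<\min_{x,y}P_y(x)$ is non-empty. Fix $p$ in this set.

Choose $x^*$ with first coordinate 1 if $\delta\ge0$, and 0 otherwise. Remove mass $|\delta|$ at $x^*$ from both $P_0$ and $P_1$. The remaining measures $P_0'$ and $P_1'$ each have mass $1-|\delta|$, and

$$P_0'(X_1=1)+P_1'(X_1=1)=1-|\delta|.$$

They can therefore be coupled so that their first coordinates always differ. Restore mass $|\delta|$ at $(x^*,x^*)$. This gives a random pair $V=(V^0,V^1)$ with $V^y\sim P_y$, whose two members either coincide or differ in the first coordinate.

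Draw $U$ independently from the marginal law of $Y$. Set $Y=U$ and $X_1=V^U_1$. For $j\ge2$, set $X_j=V^0_j$ if $X_1=V^0_1$, and $X_j=V^1_j$ otherwise. Then $\mathbf X=V^U$, so the system realises $(f,p)$.

Any two features share the parent $V$, and $X_1$ and $Y$ share $U$. For $j\ge2$, one of the paths $X_j\leftarrow X_1\leftarrow U\to Y$ and $X_j\leftarrow V\to X_1\leftarrow U\to Y$ is always open. There are thus no d-separations among the observed variables, and Lemma 1 gives the last assertion. ∎

## Appendix C. Related work

### C.1 Model explanation

The question and the notion of a true linkage come from Cheng et al. [1]. Wilming et al. [16] show that attribution methods give weight to suppressor variables, which are themselves unrelated to the outcome. Bilodeau et al. [17] prove that complete and linear attributions can fail to reveal the behaviour of a model. In our setting that behaviour is fully known, and the limits concern the system behind it.

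### C.2 Testability under unobserved confounding

In $\mathcal G_{\mathbf D}$, the context is an instrument and $\mathbf D$ is a treatment. Pearl [2], Bonet [3], and Kédagni and Mourifié [4] derive inequalities for this structure. Song et al. [5] characterise its categorical joint distributions completely. Kaido and Ponomarev [6] treat general restrictions on response functions. These characterisations take the joint distribution as input. Theorem 1 eliminates the feature distribution, and Theorems 2 and 4 determine exactly when a violation is possible.

Pearl conjectured that a continuous treatment makes the structure untestable. Bonet [3] treated discrete instruments and outcomes, and Gunsilius [7] proved the general conjecture. For a binary outcome, Theorem 5(a) shows that $O(\log L)$ nearly equiprobable treatment values already suffice against $L$ instrument values. It also needs only three confounder values, whereas the general cardinality bounds of [18] grow exponentially with $m$. To our knowledge, the spectral test, the two exact thresholds and the gap between two and three values are new.

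Several proof devices are borrowed. Applying Strassen's theorem separately in each context follows [5], and the inequalities checked in Theorem 4(a) are instances of theirs. The row replacement in Step 1 of Theorem 1 is the step of the spectral simplex method [15]. For unrestricted mechanisms, the conclusion of Lemma 3 is pseudo-shattering in the sense of Pollard [19]. Theorem 6 uses the idea, developed by Evans [11], that a variable sharing a hidden key with its parent can decode information passed through that parent.
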